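# What $r$-priors gain over $g$-prior mixtures: sharp risks for orthogonal and nested regression with known variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $r$-priors of De Kock and Eggers contain all mixtures of $g$-priors. We determine what the larger class gains in the worst-case squared error of the model-averaged posterior mean, for known error variance and $p\to\infty$ predictors. Take an orthogonal design, equal weights on all subsets and $0\le a<\gamma\le1$, and require risk at most $p^{a+o(1)}$ when one predictor is active. With $s=\lfloor p^\gamma\rfloor$ active predictors, the smallest attainable risk, in units of $s\log p$, tends to $2-2a$ for $g$-mixtures and to $2-a-\gamma$ for $r$-priors. The latter lies exactly halfway to the minimax value $2-2\gamma$. It is attained by a flat-topped prior with the same radius in every model, and the usual multiplicity-corrected model weights cannot improve on it. For equally weighted nested models and any full-rank design, both classes have optimal risk inflation $\log p-\log\log p-2+o(1)$.

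## 1 Introduction

A Bayesian scheme for variable selection consists of a weight for each candidate model and a prior for its coefficients. In Gaussian regression, the second choice has long been dominated by the $g$-prior of Zellner (1986) and its mixtures, such as those of Zellner and Siow (1980) and Liang et al. (2008). De Kock and Eggers (2014) kept only the spherical symmetry that these priors share and allowed any prior on the radius $r$. They noted that such $r$-priors go beyond Gaussian mixtures, yet each of their four examples is a $g$-mixture. Can the other $r$-priors do something that no $g$-mixture can?

We judge a scheme by the largest mean squared error $\mathcal E_s$ of its posterior mean when $s$ of the $p$ predictors are active. For orthogonal designs with unit noise, $s\to\infty$ and $s/p\to0$, the minimax value is $(2+o(1))s\log(p/s)$ (Donoho et al., 1992). It can be reached without knowledge of $s$ (Su and Candès, 2016). For bounded coefficients and polynomial sparsity, Wakayama (2026) reaches it with posterior means under priors that shrink each coordinate separately. The risk inflation criterion of Foster and George (1994), which corresponds to $g\approx p^2$ (George and Foster, 2000), pays $2\log p$ per active predictor instead.

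Two earlier works point to a cost of spherical symmetry. Som et al. (2014) showed, for several common $g$-mixtures, that one very large coefficient hides the moderate ones. Our least favourable signals are modelled on this "conditional Lindley paradox". Gao et al. (2020) obtained optimal rates with the spherical Laplace prior by multiplying the weight of models of dimension $K$ by $\Gamma(K)/\Gamma(K/2)$, and remarked that the rate is suboptimal without this factor. Both works concern particular priors.

In this paper we optimise over all radial laws, which may depend on the model and on $p$. Assume known variance, an orthogonal design and equal weights on all subsets. Fix $0\le a<\gamma\le1$, put $s=\lfloor p^\gamma\rfloor$, and require $\mathcal E_1\le p^{a+o(1)}$, so that the scheme is not tuned to the single sparsity $s$. We prove that the best limit of $\mathcal E_s/(s\log p)$ is

$$
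2-2a\ \text{ for $g$-mixtures},\qquad 2-a-\gamma\ \text{ for $r$-priors},\tag{1}
$$

against the minimax constant $2-2\gamma$. For $a=0$, the three risks are $2s\log p$, $2s\log(p/\sqrt s)$ and $2s\log(p/s)$, up to $o(s\log p)$. To our knowledge, neither lower bound in (1) was known.

Section 2 bounds the evidence of an arbitrary $r$-prior and converts such bounds into bounds on the risk. Section 3 proves (1) and extends its second lower bound to multiplicity-corrected weights. Section 4 treats nested models. We compare the results in Section 5 and discuss their scope in Section 6.

## 2 Evidence and risk

### 2.1 Definitions and diagonalisation

Divide each observation by its known standard error, and let the resulting $N\times p$ design matrix have full column rank. In the Gram–Schmidt basis of its columns, the sufficient statistic is

$$
x=\theta+Z,\qquad Z\sim N(0,I_p),\tag{2}
$$

and the squared error of the fitted values is the squared error in $\theta$. A model is a coordinate subspace $\mathbb R^S$, $S\subset\{1,\dots,p\}$, in the two cases we study: all subsets of orthogonal columns, and nested subsets of arbitrary columns.

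Write $K=|S|$ and $L=\log p$, and let $x_S$ be the projection of $x$ onto $\mathbb R^S$. The positive constants $c,C$ may change from line to line and depend only on fixed parameters such as $a$ and $\gamma$. We take $p$ sufficiently large throughout.

A *scheme* assigns to each model a weight $w_S$ and a probability measure $\Pi_S$ on $\mathbb R^S$ that is invariant under orthogonal transformations. The law of $r=\|b\|$ under $\Pi_S$ is the $r$-prior; our $r$ is $\sqrt N$ times that of De Kock and Eggers. The scheme is a *$g$-mixture* if every $\Pi_S$ is a mixture of the laws $N(0,gI_S)$, with a mixing law that may depend on $S$. Put $\Pi=\sum_Sw_S\Pi_S$, which need not be normalised, and

$$
B_S(x)=\int e^{\langle b,x\rangle-\|b\|^2/2}\,d\Pi_S(b),\qquad B=\sum_Sw_SB_S,\qquad \pi_S=\frac{w_SB_S}{B}.\tag{3}
$$

Thus $B_S$ is the evidence relative to $\theta=0$, and $\pi_S$ is the posterior model probability. As in Brown (1971), the posterior means are $\hat\theta_S=\nabla\log B_S$ within a model and $\hat\theta=\nabla\log B=\sum_S\pi_S\hat\theta_S$ overall. The function $\log B$ is convex, and it is even in each coordinate.

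Finally, $\mathrm{MSE}(\theta)=E\|\hat\theta-\theta\|^2$, and $\mathcal E_s$ is its supremum over all $\theta$ lying in a candidate model of dimension $s$.

### 2.2 The evidence for an arbitrary $r$-prior

With $\rho=\|x_S\|$, the central formula of De Kock and Eggers reads

$$
B_S(x)=E_r\Big[e^{-r^2/2}\,{}_0F_1\big(\tfrac K2;\tfrac14r^2\rho^2\big)\Big].\tag{4}
$$

By (3) and (4), $\log B_S$ is a convex nondecreasing function of $\rho$ alone. Since $EB_S(Z)=1$, Markov's inequality gives $B_S(x)\le1/\Pr(\chi_K\ge\rho)$.

Let $J_K=\int_0^\infty\xi^{K-1}e^{-\xi^2/2}d\xi=2^{K/2-1}\Gamma(K/2)$. For $K\ge2$ we have $\Pr(\chi_K\ge\rho)\ge\rho^{K-2}e^{-\rho^2/2}/J_K$. Every $r$-prior therefore satisfies

$$
B_S\le e^{\rho^2/2},\qquad\text{and}\qquad B_S\le J_K\,x_1^{2-K}e^{\rho^2/2}\quad\text{if }1\in S,\ x_1\ge1.\tag{5}
$$

The first bound is immediate from (3), and it implies the second when $K=1$.

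The integral form of $J_K$ lets us sum over models. For $\omega>0$, $x_1\ge1$ and any truncation levels $u_2,\dots,u_p$,

$$
\begin{aligned}
\sum_{S\ni1}\omega^{|S|-1}B_S
&\le x_1e^{x_1^2/2}\int_0^\infty\prod_{i\ge2}\Big(1+\frac{\omega\xi}{x_1}e^{x_i^2/2}\Big)e^{-\xi^2/2}d\xi\\
&\le\sqrt{2\pi}\,x_1\exp\Big[\frac{x_1^2}2+\frac12\sum_{i\ge2}(x_i^2-u_i^2)_++\frac{\omega^2\Xi^2}{2x_1^2}\Big],
\end{aligned}\tag{6}
$$

where $\Xi=\sum_{i\ge2}e^{\min(x_i^2,u_i^2)/2}$. The second line follows by extracting $e^{(x_i^2-u_i^2)_+/2}$ from each factor and using $1+y\le e^y$.

Noise coordinates will be truncated at $\sqrt{2L}$. Put $\Xi_0=\sum_i\min(e^{Z_i^2/2},p)$ and $Y=\sum_iZ_i^2\,1\{Z_i^2>2L\}$. Then

$$
E\,\Xi_0\le Cp\sqrt L,\qquad EY\le C\sqrt L,\qquad \Pr(\Xi_0>pL^2)\le p^{-4}.\tag{7}
$$

The first two bounds follow by direct integration. The third holds because $\Xi_0/p$ is a sum of independent variables in $[0,1]$, so that $Ee^{\Xi_0/p}\le e^{C\sqrt L}$.

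### 2.3 From evidence to risk

Define

$$
W_\theta=\log B(\theta+Z)-\langle\theta,Z\rangle-\tfrac12\|\theta\|^2=\log\int e^{\langle b-\theta,Z\rangle-\|b-\theta\|^2/2}\,d\Pi(b)
$$

and $D(\theta)=-EW_\theta$. Since $\log B$ is convex, bounded below and at most quadratic, $\hat\theta$ grows at most linearly. This justifies differentiation under $E$ and Gaussian integration by parts.

We have $\nabla D=\theta-E\hat\theta$ and $\nabla_ZW_\theta=\hat\theta-\theta$. Together with the Gaussian Poincaré inequality $\operatorname{Var}f(Z)\le E\|\nabla f(Z)\|^2$, these give

$$
\|\nabla D(\theta)\|^2\le\mathrm{MSE}(\theta),\qquad \operatorname{Var}W_\theta\le\mathrm{MSE}(\theta).\tag{8}
$$

By Chebyshev's inequality,

$$
\Pr(W_\theta\le y)\ge\tfrac14\quad\Longrightarrow\quad -D(\theta)\le y+2\sqrt{\mathrm{MSE}(\theta)}.\tag{9}
$$

Restricting the integral to a ball and applying Jensen's inequality gives a bound in the other direction,

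$$
D(\theta)\le\tfrac12\delta^2-\log\Pi(\|b-\theta\|\le\delta).\tag{10}
$$

As a first application, consider the model $\{1\}$. Since $\sum_{n\ge1}1/(n(n+1))=1$, its symmetric prior gives mass at least $1/(4n^2)$ to some interval $[n-1,n)$ with $n\ge1$. Apply (10) at $ne_1$ with $\delta=1$, and use (8) to move along the first axis to $R=\max(n,R_0)$. For every $R_0\ge1$, we obtain some $R\ge R_0$ with

$$
D(Re_1)\le R_0\sqrt{\mathcal E_1}+\log(1/w_{\{1\}})+2\log R+2.\tag{11}
$$

Next let $\theta_t=Re_1+tv$, where $v$ is a unit vector orthogonal to $e_1$. Suppose that $\mathrm{MSE}\le\mathcal E\le t^2$ on the segment from $\theta_0$ to $\theta_t$. The function $\xi\mapsto E\log B(\theta_\xi+Z)$ is even and convex, so $\partial_\xi D(\theta_\xi)\le\min(\xi,\sqrt{\mathcal E})$ on $[0,t]$. Integration gives

$$
\tfrac12(t-\sqrt{\mathcal E})^2\le D(Re_1)-D(\theta_t)+\tfrac12t^2 .
$$

For $x=\theta_t+Z$ we also have

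$$
W_{\theta_t}+\tfrac12t^2=\log B(x)-\tfrac12x_1^2+\tfrac12Z_1^2-t\langle v,Z\rangle .
$$

Both $|Z_1|$ and $|\langle v,Z\rangle|$ are at most 2 with probability greater than $0.9$. Applying (9) now yields the tool behind all our lower bounds; its conclusion is trivial when $\mathcal E>t^2$.

**Lemma.** *Suppose that $\log B(x)-x_1^2/2\le y$ with probability at least $1/2$ when $x=\theta_t+Z$. Then the largest MSE on the segment from $\theta_0$ to $\theta_t$ satisfies*

$$
\sqrt{\mathcal E}\ \ge\ t-\sqrt{2\,\big(D(Re_1)+y+4t+2\big)_+}\,.\tag{12}
$$

### 2.4 Priors with a common profile

Our upper bounds use schemes of the form

$$
w_S\,d\Pi_S(b)=h_K\,(2\pi)^{-K/2}e^{-\psi(\|b\|)}\,db,\tag{13}
$$

with $\psi$ nondecreasing and $\lambda$-Lipschitz, and $\psi(0)=0$. Lipschitz log-densities are a standard way to bound shrinkage (Johnstone and Silverman, 2004; Gao et al., 2020).

Here $w_SB_S=h_K\exp(\|x_S\|^2/2-\Psi_S)$, where $\Psi_S(x)=-\log Ee^{-\psi(\|x_S+Z'_S\|)}$ and $Z'$ is standard normal. The function $\Psi_S$ is $\lambda$-Lipschitz. Using also the triangle inequality and Jensen's inequality, we find for $U$ disjoint from $S$ that

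$$
\|\hat\theta_S-x_S\|\le\lambda,\qquad 0\le\Psi_{S\cup U}-\Psi_S\le\lambda\big(\|x_U\|+\sqrt{|U|}\big).\tag{14}
$$

One family of such profiles consists of $g$-mixtures. With $\zeta$ a standard normal variable, put

$$
e^{-\psi(r)}=Ee^{-r^2/(2g)},\qquad g\sim\zeta^2/\lambda^2\ \text{ conditioned on }g\ge G.\tag{15}
$$

Then $h_K=w_S/Eg^{K/2}$, and the mixing law in dimension $K$ is $\chi^2_{K+1}/\lambda^2$ conditioned to exceed $G$.

For $G=0$ this is the Laplace profile $\psi(r)=\lambda r$. In general, $\psi'(r)/r$ is the mean of $1/g$ with weight $e^{-r^2/(2g)}$, and conditioning on $g\ge G$ lowers that mean. Hence $0\le\psi'\le\lambda$ for every $G$.

## 3 All subsets of an orthogonal design

### 3.1 Risk under a common profile

Let $A=p^a$ with $0\le a<1$, and let $P=pL^3$. Consider a scheme (13) with $\lambda^2\le A$ such that, for some $\alpha\in[0,1]$ and all $0\le K<p$,

$$
c\,\frac{A^{1-\alpha}(K+1)^\alpha}{P}\le\frac{h_{K+1}}{h_K}\le C\,\frac{A^{1-\alpha}(K+1)^\alpha}{P}.\tag{16}
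$$

If $\theta$ is supported in a set $T$ of size $s$, then

$$
\hat\theta-\theta=\sum_S\pi_S\big[(\hat\theta_S-x_S)+Z_T-x_{T\setminus S}+Z_{S\setminus T}\big].
$$

The first two terms contribute at most $\sqrt A+\sqrt s$ to the root mean squared error.

The third term comes from omitted predictors. Put $U=T\setminus S$ and $\ell=\log(P/(A^{1-\alpha}s^\alpha))$. The lower bounds in (16) are nondecreasing in $K$ and smaller than one, so

$$
\frac{h_{|S\cup T|}}{h_{|S|}}\ge\prod_{j=1}^s\frac{cA^{1-\alpha}j^\alpha}P\ge e^{-s\ell-Cs}.
$$

With (14) this gives

$$
\|x_U\|^2-2\sqrt A\,\|x_U\|\le2\log(\pi_{S\cup T}/\pi_S)+2s\ell+C(s+A).
$$

Average with respect to $\pi_S$. By Jensen's inequality, the logarithm has mean at most $\log\sum_S\pi_{S\cup T}\le s\log2$. Solving the resulting quadratic inequality gives, for every $x$,

$$
\Big(\sum_S\pi_S\|x_{T\setminus S}\|^2\Big)^{1/2}\le\sqrt{2s\ell}+C\sqrt{s+A}.
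$$

The fourth term comes from spurious predictors. Let $\pi^{(i)}=\sum_{S\ni i}\pi_S$ and $\bar K=\sum_i\pi^{(i)}$. By (14) and (16),

$$
\pi^{(i)}\le e^{x_i^2/2}\sum_{S\not\ni i}\pi_S\frac{h_{|S|+1}}{h_{|S|}}\le Ce^{x_i^2/2}\,\frac{A+\bar K}P .
$$

Let $\Sigma$ be the sum of $\pi^{(i)}$ over those $i\notin T$ with $Z_i^2\le2L$. On the event $\Xi_0\le pL^2$ we have $\Sigma\le C(A+\bar K)/L$. Since $\bar K\le s+Y+\Sigma$, it follows that $\Sigma\le C(A+s+Y)/L$. Consequently

$$
\sum_S\pi_S\|Z_{S\setminus T}\|^2\le2L\Sigma+Y\le C(A+s+Y).
$$

Off this event we use the bound $\|Z\|^2$, which contributes $o(1)$ to the expectation by (7). Altogether, simultaneously for all $1\le s\le p$,

$$
\sqrt{\mathcal E_s}\le\sqrt{2s\log\frac{P}{A^{1-\alpha}s^\alpha}}+C\sqrt{s+A+\sqrt L}.\tag{17}
$$

In particular, $\mathcal E_1\le C(A+L)$.

### 3.2 A plateau $r$-prior

Take equal weights $w_S=1$ and the profile $e^{-\psi(r)}=\min(1,r_0/r)^{2p}$, with $r_0=P/\sqrt A$. In every model, the prior is flat on the ball of radius $r_0$ and decays as a power outside it. Its radial density is

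$$
K\Big(1-\frac K{2p}\Big)\frac{r^{K-1}}{r_0^K}\,\min\Big(1,\frac{r_0}r\Big)^{2p}.\tag{18}
$$

We call this the plateau $r$-prior. It has $\psi'\le2p/r_0\le\sqrt A$ and

$$
h_K=2^{K/2}\,\Gamma\big(\tfrac K2+1\big)\Big(1-\frac K{2p}\Big)r_0^{-K}.
$$

The ratio $h_{K+1}/h_K$ is of order $\sqrt{K+1}/r_0$, so (16) holds with $\alpha=1/2$.

For a $g$-mixture with equal weights, take (15) with $\lambda^2=A$ and $G=(P/A)^2$. Then $h_K/h_{K+1}$ is the mean of $\sqrt g$ under the mixing law in dimension $K$. Beyond $\lambda^2G\ge2p$, the $\chi^2_{K+1}$ density has logarithmic derivative at most $-1/4$, so the mean overshoot is at most 4. Hence $\sqrt G\le h_K/h_{K+1}\le\sqrt{G+4}$, and (16) holds with $\alpha=0$.

### 3.3 Locating the radius

We now show that neither construction can be improved. Fix $a<\gamma\le1$ and $s=\lfloor p^\gamma\rfloor$. Consider any scheme with $w_S=1$ and $\mathcal E_1\le p^{a+o(1)}$, and redefine $A=\max(\mathcal E_1,p^a)$.

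The first step is to show that a small $\mathcal E_1$ forces the posterior onto small models. Let $x=Re_1+Z$ with $R\ge30\sqrt A\,L$. By symmetry, $\hat\theta_S=\kappa_Sx_S$ with $\kappa_S\ge0$. Call $S$ *good at $x$* if $x_1\ge R/2$, $1\in S$ and $\kappa_S\ge1-1/L$, and *bad* otherwise.

The posterior variance of $b_1$ is $\partial_1\hat\theta_1$, whose expectation is $E[Z_1(\hat\theta_1-R)]\le\sqrt A$. Therefore

$$
E\sum_S\pi_S(\hat\theta_{S,1}-R)^2\le2A,\qquad E\sum_S\pi_S(\hat\theta_{S,1}-x_1)^2\le6A .
$$

When $x_1\ge R/2$, a bad model has $|\hat\theta_{S,1}-x_1|\ge R/(2L)$. The expected posterior mass of the bad models is thus at most $(24AL^2+4)/R^2<1/32$.

To control the good models, fix $i\ge2$ and all coordinates except $x_i=z$, with $x_1\ge R/2$. Write $f(z)=B(x)$, and let $m_i$ be the mean of $\hat\theta_i^2$ over $z\sim N(0,1)$. Let $\tau$ be the largest number in $(0,\sqrt{2L}]$ with $f(\tau)\le ef(0)$.

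If $\tau<\sqrt{2L}$, convexity of $\log f$ gives $|\hat\theta_i|\ge1/\tau$ for $|z|\ge\tau$, and so $m_i\ge cL^{-3/2}e^{-\tau^2/2}$. In all cases, then,

$$
e^{-\tau^2/2}\le CL^{3/2}m_i+1/p .
$$

Suppose that $|z|\le\tau$ and that $S\ni i$ is good. Replacing $z$ by $\tau$ increases $\rho=\|x_S\|\ge15L$ to $\rho'$, where $\rho'^2-\rho^2=\tau^2-z^2\le2L$. In particular, $\rho'-\rho\le1$. By convexity in $\rho$, the value of $\log B_S$ increases by at least

$$
(1-1/L)\,\rho(\rho'-\rho)\ \ge\ \tfrac12(\tau^2-z^2)-\tfrac32 .
$$

Sum over these models and use $f(\tau)\le ef(z)$. The good models containing $i$ then have posterior mass at most $e^{5/2}e^{(z^2-\tau^2)/2}$ when $|z|\le\tau$, and at most one otherwise. The mean of this bound over $z$ is at most $C\sqrt L\,e^{-\tau^2/2}$. Since $\sum_{i\ge2}Em_i\le A$, we obtain

$$
E\sum_{S\text{ good}}\pi_S\,|S|\le CAL^2 .\tag{19}
$$

By Markov's inequality, there is an integer $k_0\le CAL^2$ such that, with probability at least $1/2$, the good models of size at most $k_0$ carry half the posterior mass and $\max_iZ_i^2\le4L$. There are at most $p^{k_0}$ such models, so the first bound in (5) gives $W_{Re_1}\le3k_0L+\log2$ on this event. Apply (9), and extend to $R<30\sqrt A\,L$ by (8). The result is

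$$
D(Re_1)\ge-CAL^3\qquad\text{for all }R\ge0.\tag{20}
$$

This restricts where the prior mass can lie. Put $k=\lceil AL^4\rceil=p^{a+o(1)}$. By (10) and (20), every ball of radius $2\sqrt k$ centred at a point $Re_1$, $R\ge0$, has $\Pi$-mass at most $e^{3k}$. On the other hand, at least $(p/k)^{k-1}$ models of size $k$ contain the first predictor, and each has mass one.

Average the $r$-priors of these models. For some integer $n\ge1$, the event $r/\sqrt k\in[n-1,n)$ has probability at least $1/(2n^2)$. The unit sphere in $\mathbb R^k$ is covered by $(3n)^k$ caps of chordal radius $1/n$. A uniform direction is therefore within $1/n$ of $e_1$ with probability at least $(3n)^{-k}$. It follows that the ball of radius $2\sqrt k$ centred at $n\sqrt k\,e_1$ has mass at least

$$
\mu_n=(p/k)^{k-1}(3n)^{-k-2}.
$$

Since $\mu_n\le e^{3k}$ and $k\ge L$, we must have $n\ge cp/k$.

For a $g$-mixture, choose $n$ instead so that $\sqrt g\in[n-1,n)$ has average probability at least $1/(2n^2)$. For such $g$, the law $N(0,gI_k)$ gives mass at least $\frac34n^{-k}$ to the ball of radius $2\sqrt k$ at the origin. These components thus give that ball mass at least $\mu_n$, and again $n\ge cp/k$.

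Now move the centre of the ball to $Re_1$, with $R=n\sqrt s$. By symmetry of the ball and Jensen's inequality, its Gaussian mass is multiplied by at least $e^{-R^2/(2g)}\ge e^{-2s}$. This step has no counterpart for general $r$-priors.

Applying (10) in each case, we have found a radius $R$ such that

$$
D(Re_1)\le2s+Ck\log R,\qquad
R\ge\begin{cases}cp/\sqrt k&\text{for $r$-priors},\\[2pt] cp\sqrt s/k&\text{for $g$-mixtures}.\end{cases}\tag{21}
$$

### 3.4 Optimal risk under equal weights

Put $u^2=\log(R^2/s)$. By (21), $u^2\ge(2-a-\gamma-o(1))L$ for $r$-priors, and $u^2\ge(2-2a-o(1))L$ for $g$-mixtures. In both cases,

$$
u^2\ge cL,\qquad \log R\le Cu^2,\qquad R^2\ge cp^2/k .
$$

We hide $s-1$ coefficients of size $u$ behind one of size $R$. Let $T=\{2,\dots,s\}$ and

$$
\theta_t=Re_1+u\sum_{i\in T}e_i,\qquad t=u\sqrt{s-1}.\tag{22}
$$

By (7) and Markov's inequality, the following bounds hold together with probability at least $0.9$ when $x=\theta_t+Z$:

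$$
\begin{gathered}
|Z_1|\le C,\qquad \Xi_0\le Cp\sqrt L,\qquad Y\le C\sqrt L,\qquad \|Z\|^2\le Cp,\\
\sum_{i\in T}(x_i^2-u^2)_+\le Csu .
\end{gathered}\tag{23}
$$

Use (6) with $\omega=1$, with $u_i=u$ on $T$ and with $u_i=\sqrt{2L}$ elsewhere. Then $\Xi\le R\sqrt s+\Xi_0$, so $\Xi^2/x_1^2\le C(s+kL)$. The models containing the first predictor therefore contribute at most $\exp[x_1^2/2+C(su+ku^2)]$ to $B$.

By (5), the other models contribute at most $2^pe^{Cpu^2}$. This is less than $e^{x_1^2/2}$, because $u^2\le2\log R$ and $R^2\ge p^{2-a-o(1)}$ with $a<1$.

The Lemma thus applies with $y=C(su+ku^2)$. Since $u\to\infty$ and $k=o(s)$, the quantity under the root in (12) is $o(t^2)$. Hence $\mathcal E_s\ge(1-o(1))su^2$. Together with (17) and Section 3.2, this proves the main result.

**Theorem 1.** *Assume known variance, an orthogonal design and equal weights on all $2^p$ subsets. Fix $0\le a<\gamma\le1$, put $s=\lfloor p^\gamma\rfloor$ and let $p\to\infty$. Every sequence of schemes with $\mathcal E_1\le p^{a+o(1)}$ satisfies*

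$$
\mathcal E_s\ge(2-a-\gamma-o(1))\,s\log p,
$$

*and every such sequence of $g$-mixtures satisfies*

$$
\mathcal E_s\ge(2-2a-o(1))\,s\log p .
$$

*The plateau prior (18) attains the first bound, and the $g$-mixture of Section 3.2 attains the second. Both have $\mathcal E_1\le C(p^a+\log p)$, and neither depends on $\gamma$.*

### 3.5 Multiplicity-corrected weights

Equal weights do not correct for multiplicity (Scott and Berger, 2010), so one might expect the usual corrections to close the rest of the gap. We show that they do not.

Suppose that the weights depend only on $|S|$, sum to one, and give total probability at least $e^{-s}$ to the models of size one. This covers the uniform prior on model size and all seven non-uniform choices compared by Berger et al. (2026). It also covers the complexity priors of Castillo and van der Vaart (2012).

Keep $A$ and $s$ as in Section 3.3. By (11) with $R_0=s/\sqrt A$, there is an $R\ge R_0$ with $D(Re_1)\le2s+L+2\log R+2$. Put

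$$
m=\lceil sL\rceil,\qquad\omega=\min(1,m/p),\qquad u^2=\log\frac{R^2}{\omega^2s}.
$$

Then $u^2\ge(2-a-\gamma-o(1))L$ and $\log R\le Cu^2$. Moreover, $\log(R^2/s)\ge(\gamma-a-o(1))L$ and $u^2\le\log(R^2/s)+2L$, so $R^2/s\ge e^{cu^2}$. Take the signal (22), work on the event (23), and divide the models into three groups.

If $1\in S$ and $K\le m$, then $w_S\le\binom pK^{-1}\le\omega^{K-1}$. Use (6), truncating at $u$ on $T$ and at $\sqrt{2L}$ elsewhere. Now $\omega\Xi\le R\sqrt s+Cm\sqrt L$, so $\omega^2\Xi^2/x_1^2\le C(s+AL^3)\le Cs$. These models contribute at most $\exp[x_1^2/2+C(su+u^2)]$ to $B$.

If $1\in S$ and $K>m$, choose $S'\subset S$ of size $m$ containing $S\cap\{1,\dots,s\}$. Averaging $B_S$ over the noise coordinates in $S\setminus S'$ gives the evidence for the marginal prior on $\mathbb R^{S'}$. That prior is again spherically symmetric, so (5) applies to it. Let $\mathcal N$ be the event $\max_{i>s}Z_i^2\le4L$, whose probability is at least $1-1/p$. Since $J_m\le m^{m/2}$ and $E[e^{Z_i^2/2};Z_i^2\le4L]\le2\sqrt L$,

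$$
E\big[B_S1_{\mathcal N}\mid x_1,\dots,x_s\big]\le e^{x_1^2/2}\,x_1^2\,e^{\|x_T\|^2/2}\Big(\frac{4mL}{x_1^2}\Big)^{m/2}.
$$

When $x_1,\dots,x_s$ satisfy the first and last bounds in (23), the right side is at most $\exp[x_1^2/2+Csu^2-cmu^2]\le e^{x_1^2/2}$.

If $1\notin S$, the same conditional mean is at most $e^{\|x_T\|^2/2}$. Under the same two bounds this is less than $e^{x_1^2/2}$, because $su^2=o(R^2)$.

The weights sum to one. By Markov's inequality, the last two groups therefore contribute at most $10e^{x_1^2/2}$, outside a further event of probability $0.1+1/p$. The Lemma applies with $y=C(su+u^2)$ and again gives $\mathcal E_s\ge(1-o(1))su^2$.

For sharpness, take the Laplace profile $\psi(r)=p^{a/2}r$ and $w_S\propto K!/P^K$. The unnormalised weight of size $K$ is at most $L^{-3K}$, with equality for $K=1$, so the assumption on the weights holds. Since $E|\zeta|^{K+1}/E|\zeta|^K$ is of order $\sqrt{K+1}$, condition (16) holds with $\alpha=1/2$.

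**Theorem 2.** *In the setting of Theorem 1, replace the equal weights by model probabilities that depend only on $|S|$ and give size one probability at least $e^{-s}$. For any $r$-priors, $\mathcal E_1\le p^{a+o(1)}$ implies*

$$
\mathcal E_s\ge(2-a-\gamma-o(1))\,s\log p .
$$

*For suitable weights of this kind, the bound is attained by a $g$-mixture.*

## 4 Nested models

### 4.1 A truncated $g$-mixture

Now let the design be any matrix of full column rank, and give weight one to each model $\{1,\dots,K\}$, $1\le K\le p$. We index these models by $K$. Least squares in the true model, the Oracle of De Kock and Eggers, has risk $K$. The risk inflation is therefore $\Lambda=\max_K\mathcal E_K/K$.

Take (15) with $G=L^2$ and $\lambda^2=\eta L$, where $0<\eta<1$ is fixed. Put $d_K=-2\log h_K$, so that $d_K\ge K\log G$. The evidence is

$$
B_K=h_K\,E_g\Big[(1+1/g)^{-K/2}\exp\Big(\frac{g\,\|x_{\le K}\|^2}{2(1+g)}\Big)\Big].
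$$

For $j<K$ and $\Delta=\|x_{\le K}\|^2-\|x_{\le j}\|^2$, it follows that

$$
\frac{G\Delta}{1+G}-\frac KG\ \le\ 2\log\frac{\pi_K}{\pi_j}+d_K-d_j\ \le\ \Delta .
$$

Put $Q_K=(1+1/G)(d_K+K/G)$. Use the left inequality when $j<K$, and the right one with the indices exchanged when $j>K$. For every $j$ we obtain

$$
\|x_{\le K}\|^2-\|x_{\le j}\|^2\le Q_K-j\log G-4\log\pi_j .
$$

If $\theta$ lies in model $K$, expanding the squares turns this into

$$
\|x_{\le j}-\theta\|^2\le Q_K-\|Z_{\le K}\|^2-2\langle Z,\theta_{>j}\rangle+\big[2\|Z_{\le j}\|^2-j\log G-4\log\pi_j\big].
$$

Average with respect to $\pi_j$, take expectations, and call the left side $\mathcal L$. Since $-\sum\pi_j\log\pi_j\le\log2\sum j\pi_j$, the bracket contributes at most

$$
E\max_j\big[2\|Z_{\le j}\|^2-j\log(G/16)\big]\le8\log\sum_{j\ge1}\big(\sqrt2\,(G/16)^{-1/8}\big)^j\le0
$$

for large $G$.

The variables $-\langle Z,\theta_{>j}\rangle$ have the joint law of a Brownian motion $\beta$ observed at the times $\|\theta_{>j}\|^2$. Since $E\sup_t(2\beta_t-\epsilon t)=2/\epsilon$, we get $\mathcal L\le Q_K-K+\epsilon\mathcal L+2/\epsilon$ for every $\epsilon>0$. Hence $\mathcal L\le Q_K-K+\sqrt{8\mathcal L}$, and (14) gives

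$$
\sqrt{\mathcal E_K}\le\sqrt{Q_K-K}+\lambda+3.\tag{24}
$$

The half-normal law has increasing hazard rate, so $\sqrt g$ is stochastically smaller than $L+|\zeta|/\lambda$. Minkowski's inequality and $E|\zeta|^K\le\sqrt2\,(K/e)^{K/2}$ then give

$$
d_K\le2K\log\big(L+2^{1/(2K)}\sqrt{K/e}\,/\lambda\big).
$$

For $K\le L^6$, it follows from (24) that $\mathcal E_K/K\le(\eta+o(1))L$. For $L^6<K\le p$, it follows uniformly that $\mathcal E_K/K\le\log(K/\lambda^2)-2+o(1)$. Thus

$$
\Lambda\le L-\log L-2-\log\eta+o(1),
$$

and $\eta$ may be taken to approach one slowly.

### 4.2 Optimal risk inflation

For the converse, take any $r$-priors. We may assume that $\Lambda\le L$. By (11), some $R\ge p/\sqrt L$ satisfies $D(Re_1)\le p+2\log R+2$. Place the hidden signal in the last coordinate:

$$
x=Re_1+te_p+Z,\qquad t^2=p(L-\log L-2)-p^{2/3}.
$$

The models with $K<p$ do not involve $x_p$, so their total evidence is at most $B(Re_1+Z)$. By (8) and Chebyshev's inequality, with probability at least $0.9$,

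$$
\log\sum_{K<p}B_K(x)-\tfrac12x_1^2\le W_{Re_1}\le-D(Re_1)+C\sqrt L .
$$

With probability at least $0.9$ we also have $|Z_1|\le C$ and $\sum_{i\ge2}x_i^2\le t^2+p+C\sqrt{pL}$. Since $\log J_p\le\frac p2\log(p/e)$, the second bound in (5) then gives

$$
\log B_p(x)-\tfrac12x_1^2+D(Re_1)\le\tfrac12pL+\tfrac12t^2+p-(p-4)\log R+C\sqrt{pL}.
$$

The right side decreases in $R$. At $R=p/\sqrt L$ it is at most $-p^{2/3}/2+C\sqrt{pL}$, which is negative.

The Lemma therefore applies with $y=-D(Re_1)+C\sqrt L$. It gives $\sqrt{\mathcal E_p}\ge t-C\sqrt t$, and hence $\mathcal E_p\ge t^2-o(p)$.

**Theorem 3.** *Assume known variance, a design of full column rank and equal weights on the nested models of sizes $1,\dots,p$. As $p\to\infty$,*

$$
\inf\ \max_{1\le K\le p}\frac{\mathcal E_K}K=\log p-\log\log p-2+o(1),
$$

*whether the infimum is taken over all $r$-priors or over $g$-mixtures only.*

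## 5 Comparing the classes of priors

One further scheme completes the comparison. Take $\psi(r)=r$ and $w_S=K!\,E|\zeta|^K/P^K$. Up to an exponential factor, $E|\zeta|^K$ is the correction of Gao et al. (2020). Here $h_K=K!/P^K$, so (17) holds with $\alpha=1$ and gives the minimax constant. Theorem 2 shows that any weights depending only on model size which achieve this with $r$-priors, under the stated bound on $\mathcal E_1$, must give size one probability below $e^{-s}$.

| Model weights | Best $g$-mixture | Best $r$-prior |
|---|---|---|
| Equal | $2-2a$ | $2-a-\gamma$ |
| Best among those of Theorem 2 | $2-a-\gamma$ | $2-a-\gamma$ |
| Unrestricted | $2-2\gamma$ | $2-2\gamma$ |

*Table 1. Smallest limit of $\mathcal E_s/(s\log p)$ for all subsets of an orthogonal design with known variance, where $s=\lfloor p^\gamma\rfloor$, $\mathcal E_1\le p^{a+o(1)}$ and $0\le a<\gamma\le1$. The lower bound in the last row is that of Donoho et al. (1992).*

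At this order, leaving the $g$-mixtures is worth exactly as much as correcting for multiplicity, and doing both brings no further gain.

The four examples of De Kock and Eggers are far from the optimum of Theorem 3. With the hyper-$g$ parameter at its default value 3, all four have $\Lambda=\infty$ for every fixed $p\ge5$.

For a fixed $g$, the bias along the first axis is unbounded. The other three priors have tails of order $r^{-2}$ in dimension one, so (10) gives $D(Re_1)\le2\log R+O(1)$ as $R\to\infty$. If $\mathcal E_1$ is finite, repeat Section 4.2 with $t^2=\log R$. By (5), with probability at least $0.9$,

$$
\log B_p-\tfrac12x_1^2\le(\tfrac52-p+o(1))\log R\le-D(Re_1).
$$

The Lemma gives $\sqrt{\mathcal E_p}\ge t-O(\sqrt t)$ for arbitrarily large $t$. This is the paradox of Som et al. (2014) expressed as a risk.

## 6 Discussion

For equally weighted subsets of an orthogonal design with known variance, the $r$-priors outside the $g$-mixtures recover half of the excess worst-case risk over the minimax value. The proof shows where that half comes from. For $a=0$, avoiding spurious predictors forces small models to place their mass at radius about $p$ or beyond. A Gaussian component of that scale still has appreciable density at radius $p\sqrt s$, whereas the plateau prior falls away just beyond its edge. Once a large coefficient has fixed the radius at $R$, spherical symmetry charges $\log(R^2/s)$ for each of $s$ further coefficients. The two radii give the two constants.

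The optimal plateau has the same radius in every model. This lends a quantitative meaning to the common radius that De Kock and Eggers took as their starting point.

Our results concern the worst-case risk of the posterior mean, with no bound on the size of the coefficients. They do not cover least squares in the model of highest evidence, and the slowly vanishing remainders allow no conclusions about small $p$. Unknown variance and all-subset selection with correlated predictors are not treated here.
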